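# Virial expansion for critical almost diagonal random matrices to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virial expansion of Yevtushenko and Kravtsov for Gaussian random matrices with $\langle H_{jj}^2\rangle=1/\beta$ and $\langle|H_{jl}|^2\rangle=b^2/(2|j-l|^2)$, of pure orthogonal ($\beta=1$) or pure unitary ($\beta=2$) symmetry. We prove that every virial coefficient of the spectral form factor has a finite large-time limit, so the logarithmic divergences cancel in all orders, and we compute all these limits. After unfolding, they are the Taylor coefficients of the compressibility of a one-dimensional gas of density $b$. The gas consists of free fermions at finite temperature for $\beta=2$, and of the starting points of non-colliding Brownian paths for $\beta=1$. For the periodic ensemble we also obtain the expansions of the form factor at all times and of all smoothed multi-level correlation functions. The results hold term by term: we do not prove that the infinite-size limit commutes with summation of the series.

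## I. Introduction

Random matrices whose off-diagonal entries decay as $b/|j-l|$ are a standard model of the Anderson transition [1]. At large $b$ they are studied with the nonlinear sigma model. At small $b$ the starting point is Levitov's picture of rare resonances [2], from which Mirlin and Evers obtained the first correction to Poisson statistics [3].

Yevtushenko and Kravtsov [4] turned this picture into an expansion of the form factor, $\tilde K=1+b\tilde K_1+b^2\tilde K_2+\dots$, in which $\tilde K_m$ collects the diagrams with $m+1$ levels, or *colors*. Their main result is a pair of infinite series for $\tilde K_1$ and $\tilde K_2$. For the critical ensemble they found that individual three-color diagrams diverge logarithmically, and that the divergences cancel in the pure symmetry classes. They asked whether this cancellation persists in higher orders.

Kravtsov, Yevtushenko and Cuevas [5] evaluated the three-color term of the level compressibility for $\beta=2$. Supersymmetric versions of the expansion reach three colors for $\beta=2$ and two for $\beta=1$ [6]. To our knowledge, the orthogonal coefficient of order $b^2$ has not been computed, and no higher coefficient has been shown to be finite.

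A related model, due to Moshe, Neuberger and Shapiro (MNS) [7], is solved by free fermions. Kravtsov and Muttalib [8] observed that it is a critical banded ensemble whose sites are mobile, and a fermionic description of the large-$b$ regime was proposed in [9]. However, the compressibilities of the two models differ at order $b^2$ [5]. An orthogonal analogue of the MNS model, different from the one used below, was studied in [10].

The goal of this paper is to prove the cancellation and find the coefficients in every order, for both symmetries. There are two difficulties. First, close sites are strongly coupled and produce large terms which must cancel. We control them by treating a deleted site as a level at infinity and changing the energy scale one cluster at a time (Sections III and IV). Second, the remaining integrals must be evaluated. We show that making the sites mobile changes only the density of states, which reduces the problem to a solvable one (Section V). Explicit coefficients are given in Section VI.

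## II. Basic definitions and results

Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with independent centered Gaussian entries,
$$\langle H_{jj}^2\rangle=\frac1\beta,\qquad \langle|H_{jl}|^2\rangle=\frac{b^2}{2r_{jl}^2}. \tag{1}$$
Complex entries always have independent real and imaginary parts of equal variance. We consider the *chain*, $r_{jl}=|j-l|$, and the *ring*, $r_{jl}=(N/\pi)|\sin(\pi(j-l)/N)|$. Let $p$ be the density of $H_{jj}$, and put
$$c=\sqrt{4\pi/\beta},\qquad \tilde N=Np(0)=\sqrt2N/c .$$

For a function $\Phi$ of matrices of any size, with $\Phi(\emptyset)=0$, define
$$\mathcal C_A[\Phi]=\sum_{B\subset A}(-1)^{|A\setminus B|}\langle\Phi(H_B)\rangle ,$$
where $H_B$ is a principal submatrix. Then $\langle\Phi(H)\rangle=\sum_A\mathcal C_A[\Phi]$, and $\mathcal C_A$ is the sum of the diagrams whose set of colors is $A$.

Let $\tau$ be the time in units of the Heisenberg time and let $x=b\tilde N\tau$. The virial coefficients are
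$$\tilde K_m(x)=\lim_{b\to0}\frac1{b^mN}\sum_{|A|=m+1}\mathcal C_A\big[\,|\mathrm{Tr}\,e^{ixH/b}|^2\,\big],\qquad m\ge1. \tag{2}$$
This limit is the replacement of Gaussian factors by $\delta$-functions made in [4]. The disconnected part subtracted there is exponentially small in $1/b$. We take the limit in the sense of distributions in $x>0$; it turns out to be a continuous function.

**The gas.** Give $n$ points $\lambda_j\in\mathbb R$ the grand-canonical weight $\zeta^nQ_n(\lambda)/n!$. Here $Q_n$ is the probability that independent standard Brownian paths started at the $\lambda_j$ do not meet during the time
$$\theta=\pi\beta^2/2 .$$
For $\beta=1$ the paths have free ends. For $\beta=2$ each is a bridge returning to its starting point.

This is a hard-core gas of paths $\omega$, with a one-path measure $\mu$ proportional to $\zeta$. Its Mayer expansion in connected graphs converges absolutely if $\int 1(\omega'\text{ meets }\omega)e^{a(\omega')}d|\mu|(\omega')\le a(\omega)$ for some $a\ge0$ [11]. The choice $a(\omega)=1+\max\omega-\min\omega$ works for small $|\zeta|$, uniformly in the volume.

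We invert the density $b(\zeta)=\zeta+\dots$ and regard all averages $\langle\cdot\rangle_b^{\rm gas}$ as power series in $b$. If $r_2^T$ is the truncated pair correlation, the structure factor is
$$S_b(q)=1+\frac1b\int r_2^T(0,\lambda)e^{iq\lambda}d\lambda,\qquad S_b(0)=\frac{\zeta b'(\zeta)}{b(\zeta)}. \tag{3}$$
The second equality holds because a connected graph with $n$ vertices is counted $n$ times in $b$ and $n(n-1)$ times in $\int r_2^T$.

**Theorem 1.** *Consider the chain with $\beta=1$ or $2$. For every $m\ge1$ the limit*
$$\chi_m=\sqrt{m+1}\,\lim_{x\to\infty}\lim_{N\to\infty}\tilde K_m(x)$$
*exists and is finite. The series $1+\sum_m\chi_mb^m$ converges near $b=0$. Its sum is $\zeta b'(\zeta)/b(\zeta)$, where*
$$b(\zeta)=\sum_{n\ge1}(-1)^{n-1}\zeta^n\times\begin{cases}(\pi n)^{(n-1)/2}\big/\Gamma\big(\tfrac{n+1}2\big),&\beta=1,\\[2pt](2\pi)^{n-1}/\sqrt n,&\beta=2.\end{cases} \tag{4}$$

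The factor $\sqrt{m+1}$ is the unfolding factor of the corrected version of [5]. Thus the $\chi_m$ are the virial coefficients of the level compressibility.

**Theorem 2.** *Consider the ring with $\beta=1$ or $2$, and fix $q>0$. For every $m\ge1$, the quantity $\sqrt{m+1}\,\tilde K_m(q\tilde N)$ converges as $N\to\infty$ to the coefficient of $b^m$ in $S_b(q)$.*

The last theorem does not use the limit $b\to0$. Call
$$F(H)=\sum_{\alpha_1,\dots,\alpha_k}f(\lambda_{\alpha_1},\dots,\lambda_{\alpha_k}) \tag{5}$$
an *observable* if $f$ is a Schwartz function, $k\ge1$, and the $\lambda_\alpha$ are the eigenvalues of $H$.

**Theorem 3.** *Consider the ring with $\beta=1$ or $2$, and fix $0<b\le1/2$. There is a formal power series $\hat b(z)=bz+O(z^2)$ such that, for every observable and coefficient by coefficient in $z$,*
$$\lim_{N\to\infty}\sum_Az^{|A|}\,\mathcal C_A\big[F(\tilde NH/b)\big]=\langle F\rangle^{\rm gas}_{\hat b(z)} .$$

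Taking $k=1$ shows that $\hat b(z)$ is the color expansion of the mean level density at the band center.

## III. The method

We write $X\lesssim Y$ if $|X|\le CY$ with $C$ depending only on the number $n$ of colors. For a function, $\|\psi\|$ is a $C^r$ norm, with $r$ depending only on $n$ and allowed to grow from line to line. If such a norm is on the left, the bound is claimed for every $r$, with the constant and the order on the right depending on it. For a distribution, $\|\mu\|\lesssim Y$ means $\mu(\psi)\lesssim Y\|\psi\|$.

### A. Levels at infinity

Let $M_n$ be the closure of the set of resolvents $R=(H+i)^{-1}$ of $n\times n$ matrices. The Cayley transform identifies it with the compact manifold of unitary matrices, symmetric ones if $\beta=1$. Its points are Hermitian matrices in which some eigenvalues may be infinite. We write $\infty$ for the point $R=0$, and $\Sigma$ for the set of points with at most one finite eigenvalue.

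Direct sums, dilations and translations $H\mapsto H+V$ are smooth on $M_n$. A translation acts by $R\mapsto R(1+VR)^{-1}$, where $\|(1+VR)^{-1}\|\le1+\|V\|$. Its derivatives therefore grow polynomially in $V$. Sending $H_{jj}$ to infinity deletes the site $j$.

A function is *invariant* if it is unchanged under conjugation by $O(n)$ for $\beta=1$, or by $U(n)$ for $\beta=2$. Observables are smooth and invariant, as one sees by expanding $f$ in a Fourier series in the Cayley variables. The same holds for $\mathrm{Tr}f$ with $f\in C^\infty(M_1)$.

For $1\le\Omega\le\infty$ define a distribution on $M_1$ by
$$\ell_\Omega(\psi)=\int\Big[\frac{\psi(\varepsilon)+\psi(-\varepsilon)}2-\psi(\infty)\Big]e^{-\beta\varepsilon^2/4\Omega^2}d\varepsilon .$$
The bracket is $O(\varepsilon^{-2})$, so $\ell_\Omega\to\ell_\infty$ in the dual of $C^2$. The functional $\ell_\infty$ annihilates constants and $\varepsilon$-derivatives.

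Let $V$ be an off-diagonal Gaussian matrix with variances $\sigma_{jl}^2$, and put
$$I^\Omega_F(\sigma)=\big\langle\ell_\Omega^{\otimes n}\big[F(\mathrm{diag}\,\varepsilon+V)\big]\big\rangle,\qquad I_F=I_F^\infty .$$
For finite $\Omega$, the functional $\ell_\Omega/c\Omega$ is a Gaussian law minus the point mass at infinity. Hence, for an observable and a matrix with diagonal variance $2\Omega^2/\beta$,
$$I_F^\Omega=(c\Omega)^n\,\mathcal C_{\{1,\dots,n\}}[F]. \tag{6}$$

### B. Change of the energy scale

Let $W$ have density proportional to $e^{-\beta\,\mathrm{Tr}W^2/4}$, and fix $\gamma>0$; below, $\gamma$ depends only on the number of colors. For $T\ge1$ put
$$G_T\psi(H)=\langle\psi(T(H+\gamma W))\rangle .$$

**Lemma 1.** *Let $\psi\in C^\infty(M_n)$.*

*(a) $\|G_T\psi-\psi(\infty)\|\lesssim T^{-1}\|\psi\|$.*

*(b) If $\psi$ vanishes on $\Sigma$, then $\|G_T\psi\|\lesssim T^{-5/4}\|\psi\|$.*

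*Proof.* The charts $H=a+Y^{-1}$, with $a\in\{0,\dots,n\}$ and $\|Y\|<3$, cover $M_n$. By continuity it suffices to treat invertible $Y$. Put $Z=a+\gamma W$ and $K=Y^{-1}+Z$.

If $Y$ moves with velocity $A$ and $Z$ with velocity $ZAZ$, then $K$ moves with velocity $-KAK+KAZ+ZAK$. So $TK$ moves along the vector field $T^{-1}\mathsf N_A+\mathsf L_{AZ}$, where
$$\mathsf N_A(K)=-KAK,\qquad \mathsf L_B(K)=KB+B^\dagger K .$$
Both fields are polynomial in every chart. The flow of $\mathsf L_B$ consists of congruences, so it fixes $\infty$ and preserves $\Sigma$.

Remove the derivative in $Z$ by Gaussian integration by parts, and iterate. Every $Y$-derivative of $G_T\psi$ becomes a finite sum of terms
$$T^{-s}\langle\mathsf p(Z)\psi_1(TK)\rangle . \tag{7}$$
Here $\mathsf p$ is a real polynomial, and $\psi_1$ is obtained from $\psi$ by applying $s$ fields $\mathsf N$ and some fields $\mathsf L$.

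Let $R=(TK+i)^{-1}$. Shift the contour of the Gaussian variable $n^{-1}\mathrm{Tr}Z$ by $+i$. On the new contour $\|R\|\le1/T$, so $\langle\mathsf pR\rangle\lesssim1/T$. Since $\mathrm{Tr}R^\dagger R=-\mathrm{Im\,Tr}R$, the same bound for the polynomial $1+\mathsf p^2$ gives $\langle|\mathsf p|\,\|R\|^2\rangle\lesssim1/T$. Taylor's formula at $R=0$ now yields
$$\langle\mathsf p(Z)\psi_1(TK)\rangle\lesssim T^{-1}\|\psi_1\|\qquad\text{if }\psi_1(\infty)=0. \tag{8}$$
For (a), subtract $\psi(\infty)$ and apply (8) to the terms with $s=0$. The other terms already carry a factor $1/T$.

For (b), a function vanishing on $\Sigma$ has zero differential at $\infty$, because rank-one directions span the tangent space there. So (8) applies to the terms with $s=1$, and all terms with $s\ge1$ are $O(T^{-2})$.

If $s=0$, then $\psi_1$ vanishes on $\Sigma$. Let $s_1\ge s_2$ be the two largest singular values of $R$. Send all eigenvalues of $TK$ to infinity except the one of smallest modulus. This path has length $O(s_2)$, and $|d\psi_1|\lesssim s_1\|\psi_1\|$ along it. Hence $\psi_1(TK)\lesssim s_1s_2\|\psi_1\|$.

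We use Minami's estimate [12]. If a Hermitian matrix has fixed off-diagonal entries and independent diagonal entries with densities at most $M$, the probability of two or more eigenvalues in an interval $J$ is at most $(\pi nM|J|)^2$.

Bound $|\mathsf p|$ by a product of polynomials in the separate entries of $W$. This weight preserves independence and boundedness of the densities. Therefore $\langle|\mathsf p|1(s_2>v)\rangle\lesssim\min(1,(Tv)^{-2})$, and $\langle|\mathsf p|s_2^2\rangle\lesssim T^{-2}\log 2T$. By Cauchy–Schwarz, $\langle|\mathsf p|s_1s_2\rangle\lesssim T^{-5/4}$. ∎

If $\psi$ is invariant, put $f(\lambda)=\psi(\lambda\oplus\infty)-\psi(\infty)$. Then $\psi-\psi(\infty)-\mathrm{Tr}f$ vanishes on $\Sigma$, so
$$\|G_T(\psi-\psi(\infty)-\mathrm{Tr}f)\|\lesssim T^{-5/4}\|\psi\| . \tag{9}$$

### C. Connected terms

**Lemma 2.** *Let $E$ be the edge set of a finite multigraph. Let $J$ be smooth on $[0,1]^E$ and vanish whenever the edges with $S_e>0$ fail to connect all vertices. Then $J(S)\lesssim\|J\|\max_{\mathcal T}\prod_{e\in\mathcal T}S_e$, where $\mathcal T$ runs over spanning trees.*

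*Proof.* Write $J=\sum_{G\subset E}\Delta_GJ$, where $\Delta_GJ=\sum_{G'\subset G}(-1)^{|G\setminus G'|}J(S1_{G'})$. This difference vanishes unless $G$ connects all vertices. It is also the integral of a mixed derivative over $\prod_{e\in G}[0,S_e]$. ∎

In applications the $S_e$ are variances. Differentiating a Gaussian average in a variance inserts a second derivative in the corresponding entry.

**Lemma 3.** *Consider a centered Gaussian matrix on a set $C$ of $m$ sites, with independent entries. Let its diagonal variances lie in $[\Omega^2/\beta,2\Omega^2/\beta]$ and its off-diagonal variances be at most $\sigma_{jl}^2\le\Omega^2$. Then $(c\Omega)^m\mathcal C_C[\mathrm{Tr}f]=\int f\varrho_C$, where $\varrho_C$ is even and continuous, and*
$$\sup|\varrho_C|\lesssim\Omega^{m-1}\max_{\mathcal T}\prod_{e\in\mathcal T}(\sigma_e/\Omega)^2 .$$

*Proof.* Write the matrix as $H'+\xi\mathbf 1$, with an independent Gaussian $\xi$ of variance $\Omega^2/\beta m$. The diagonal entries of $H'$ may be correlated. The Fourier transform of $\varrho_C$ at $t/\Omega$ equals
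$$(c\Omega)^me^{-t^2/2\beta m}\,\mathcal C_C[\mathrm{Tr}\,e^{itH'/\Omega}].$$
The last factor vanishes when the hopping graph is disconnected, since the trace is additive. Its derivatives in the rescaled variances grow polynomially in $t$. Apply Lemma 2 and invert the Fourier transform. Evenness follows from the symmetry $H\mapsto-H$. ∎

Letting $\Omega\to\infty$ gives
$$I_{\mathrm{Tr}f}=0\qquad(n\ge2). \tag{10}$$

## IV. The case of an arbitrary number of colors

In this section $\sigma_{jl}=1/D_{jl}$, where $D$ is a metric on $\{1,\dots,n\}$ with $D_{jl}\ge1/\Omega$ for $j\neq l$. Let $\mathcal T$ be a minimal spanning tree of $D$. Ordering scales along such a tree is a standard device of renormalization theory.

### A. Selection rule

**Proposition 1.** *Let $\delta=1/(4n^2)$. For invariant $F\in C^\infty(M_n)$ and $1\le\Omega\le\infty$,*
$$I_F^\Omega\lesssim\|F\|\prod_{e\in\mathcal T,\ \sigma_e\ge1}\sigma_e\big[\sigma_e^{-\delta}+(\sigma_e/\Omega)^\delta\big]. \tag{11}$$

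Without the brackets, the sum over positions would diverge logarithmically. The brackets express the cancellation.

*Proof.* It suffices to treat finite $\Omega$.

*1. Clusters.* Add the edges of $\mathcal T$ with $\sigma_e\ge1$ in order of increasing length. A *cluster* is a single site or a component created in this process. Put $\sigma_C=\Omega$ for a site, and $\sigma_C=\sigma_e$ if $C$ is created by $e$. Let $\sigma_C^+$ be the scale of the next larger cluster, or $1$ if there is none, and let $T_C=\sigma_C/\sigma_C^+$. Let $\Pi_C$ be the product of $\sigma_e$ over the tree edges inside $C$, and $\Pi$ the product over all tree edges with $\sigma_e\geq1$.

The triangle inequality and the minimality of $\mathcal T$ give
$$D_{jl}\le n/\sigma_C\quad(j,l\in C),\qquad D_{jl}\ge1/\sigma_C^+\quad(j\in C,\ l\notin C). \tag{12}$$

Take $\gamma^2=1/(2n^3)$ and decompose the Gaussian matrix into independent parts:
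$$H=V_0+\sum_C\sigma_C(V_C+\gamma W_C).$$
Here $W_C$ is a copy of $W$ on $C$. For a single site, $V_C$ is a scalar. Otherwise $V_C$ lives on the pairs joining the two clusters $C_1,C_2$ that form $C$. The matrix $V_0$ joins different maximal clusters.

This decomposition is possible. A pair first joined in $C$ has $\sigma_C/n\le\sigma_{jl}\le\sigma_C$, while the $W$ terms contribute at most $n\gamma^2\sigma_C^2\le\sigma_{jl}^2/2$ to its variance. Likewise they use at most half of each diagonal variance. All variances in $V_C$ and $V_0$ are at most $2$.

*2. The bound without cancellation.* Define distributions on $M_{|C|}$ recursively:
$$\mu_{\{j\}}(\psi)=c\Omega\big(\langle\psi(V_{\{j\}})\rangle-\psi(\infty)\big),\qquad \nu_C(\psi)=\mu_C(G_{T_C}\psi),$$
$$\mu_C(\psi)=(\nu_{C_1}\otimes\nu_{C_2})\big[\langle\psi(H_1\oplus H_2+V_C)\rangle\big].$$
Then $I_F^\Omega$ is the tensor product of the $\nu_C$ over maximal clusters, applied to $\langle F(\bigoplus H_C+V_0)\rangle$.

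All these distributions annihilate constants. Lemma 1(a) and induction give
$$\|\mu_C\|\lesssim\sigma_C\Pi_C,\qquad\|\nu_C\|\lesssim\sigma_C^+\Pi_C,\qquad I_F^\Omega\lesssim\Pi\|F\|. \tag{13}$$
No invariance has been used so far. The same bounds hold for derivatives in the variances of $V_0$ and the $V_C$.

*3. The cancellation.* Fix a tree edge $e$ with $\sigma_e\ge1$. The ratios $T_C$ of the clusters containing $e$ have product $\sigma_e$. So one of these clusters has $T_C\ge\sigma_e^{1/n}$, and it satisfies $\sigma_C\le\sigma_e$.

Choose $j_0\in C$, and replace $\sigma_{jl}$ by $\sigma_{j_0l}$ for all $j\in C$, $l\notin C$. By (12), the variances in $V_0$ and in the $V_{C'}$ with $C'\supsetneq C$ change by $O(1/T_C)$, and they remain nonnegative. By step 2, $I_F^\Omega$ changes by $O(\Pi\|F\|/T_C)$.

Now carry out all pairings except that with $\nu_C$. The result is $\nu_C(\psi)$, with
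$$\|\psi\|\lesssim\frac{\Pi\|F\|}{\sigma_C^+\Pi_C}.$$
After the replacement, the laws of $V_0$ and of all $V_{C'},W_{C'}$ with $C'\supsetneq C$ are invariant under conjugations acting on $C$. Hence $\psi$ is invariant. This step needs a pure symmetry class.

By (9) and (13), replacing $\psi$ by $\mathrm{Tr}f$ costs $O(T_C^{-1/4}\Pi\|F\|)$. Finally, apply Lemma 3 to the sum of the parts of $H$ indexed by $C$ and its subclusters. Since $\varrho_C$ is even and the even part of $f$ is integrable,
$$\nu_C(\mathrm{Tr}f)=\int f(\lambda/\sigma_C^+)\varrho_C(\lambda)d\lambda\lesssim\sigma_C^+\Pi_C\,\frac{\sigma_C}\Omega\,\|\psi\| .$$
Thus $I_F^\Omega\lesssim\Pi\|F\|\,(\sigma_e^{-1/4n}+\sigma_e/\Omega)$ for each of fewer than $n$ edges. The smallest of these bounded factors is at most a constant times the product of their $n$-th roots. This proves (11). ∎

### B. Fusion of close sites

**Lemma 4.** *Partition the sites into blocks $C_1,\dots,C_k$ and let $\Omega\to\infty$. Suppose that $\Omega D_{jl}$ converges inside each block, and that $D_{jl}\to D^*_{aa'}>0$ for $j\in C_a$, $l\in C_{a'}$, $a\ne a'$. Then for every observable*
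$$\Omega^{k-n}I_F^\Omega\to I_F(1/D^*)\prod_a\varrho_{C_a}(0).$$
*Here $\varrho_{C_a}$ is computed with $\Omega=1$, diagonal variance $2/\beta$, and the limiting distances $\lim\Omega D_{jl}$.*

*Proof.* For the block $C_a$ alone, consider the distribution $\eta_a(\psi)=\Omega^{1-|C_a|}I_\psi^\Omega$. It is bounded by (13). If $\psi$ is invariant, (9) gives $\eta_a(\psi)=\eta_a(\mathrm{Tr}f)+O(\Omega^{-1/4})$.

By scaling, $\eta_a(\mathrm{Tr}f)=\int f(\lambda)\varrho(\lambda/\Omega)d\lambda$. Here $\varrho$ is even, and it tends uniformly to $\varrho_{C_a}$ by the Fourier formula in Lemma 3. Therefore
$$\eta_a(\psi)\to\varrho_{C_a}(0)\,\ell_\infty[\psi(\varepsilon\oplus\infty)].$$

The average of $F(\bigoplus H_a+V)$ over the couplings $V$ between blocks converges in $C^\infty$. Its limit is invariant in each $H_a$ separately, so we may average each $\eta_a$ over conjugations. The averaged distributions are bounded and converge on all smooth functions, and hence so does their tensor product. In the limit each block contains a single finite level, which gives the formula. ∎

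### C. The form factor

Fix a Schwartz function $a$ with $\int a=1$. For $\varphi\in C_c^\infty(0,\infty)$ put
$$F_\varphi=\sum_{\alpha,\alpha'}a(\lambda_\alpha)\hat\varphi(\lambda_\alpha-\lambda_{\alpha'}),\qquad\hat\varphi(\lambda)=\int\varphi(t)e^{it\lambda}dt .$$
Define a distribution $u$ by $I_{F_\varphi}(\sigma)=\int u(\sigma;t)\varphi(t)dt$.

It does not depend on $a$. Indeed, changing $a$ adds a derivative along $H\mapsto H+E$, which $\ell_\infty^{\otimes n}$ annihilates. Rescaling the energies then gives
$$u(s\sigma;t)=s^{n-1}u(\sigma;st). \tag{14}$$

**Lemma 5.** *The distribution $u$ is a continuous function of $(\sigma,t)$, and*
$$u(\sigma;1)\lesssim\prod_{e\in\mathcal T}\min\big(\sigma_e^{1-\delta/8},\sigma_e^{5/4}\big). \tag{15}$$

*Proof.* First, $I_{F_\varphi}$ vanishes if the matrix splits as $H_1\oplus H_2$. Terms involving one block are constant in the other block's energies. Mixed terms are derivatives along a shift of one block, because $\int\hat\varphi=0$. Both kinds are annihilated.

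Apply Lemma 2 to the variances of $V_0$, with the maximal clusters as vertices. Together with (13), it gives
$$I_{F_\varphi}\lesssim\|\varphi\|\,\Pi\prod_{e\in\mathcal T,\ \sigma_e<1}\sigma_e^2$$
for $\varphi$ supported in $[1/2,2]$. Take the geometric mean of this bound and (11), with weights $3/4$ and $1/4$:
$$I_{F_\varphi}\lesssim B\|\varphi\|_{C^r},\qquad B=\prod_{e\in\mathcal T}\min\big(\sigma_e^{1-\delta/4},\sigma_e^{3/2}\big).$$

To make the bound pointwise, let $\Lambda=\max_{e\in\mathcal T}\max(\sigma_e,1/\sigma_e)$. For fixed $V$, the pairing that defines $I_{F_\varphi}$ is $O((1+\|V\|)^r\|\varphi\|_{C^r})$, after increasing $r$ if necessary.

Derivatives of (14) in $s$ can be put on the Gaussian density of $V$, where they produce polynomials in $V_{jl}/\sigma_{jl}$. Hence every $\partial_t^ku$ is a distribution of the *same* order $r$, with norm at most $C_k\Lambda^r$. It follows that $u$ is smooth in $t$, with $|\partial_t^ku|\le C_k'\Lambda^r$ for $|t-1|\le1/4$. Since $I_{F_\varphi}$ is continuous in $\sigma$, this and (14) give joint continuity.

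Choose $\varphi$ of width $\eta/4$ around $t=1$, with integral $1$ and vanishing central moments of orders $1,\dots,k-1$. Then
$$|u(\sigma;1)|\le C_k(\eta^{-r-1}B+\eta^k\Lambda^r).$$
Take $\eta^{-r-1}=\Lambda^{\delta/8}$. Since $B\ge\Lambda^{-2n}$, a large $k$ gives (15). ∎

Appendix A identifies $u$ with the limit in (2). With $h=\sqrt2/x$, the result is
$$\sqrt{m+1}\,\tilde K_m(x)=\Big(\frac hc\Big)^m\frac1N\sum_{|A|=m+1}u\big((1/hr_{jl})_{j,l\in A};1\big). \tag{16}$$

## V. Summation of the virial series

Let $\mathbb T$ be a circle of length $c$. For points $y_j\in\mathbb T$ put $d_{jl}=(c/\pi)|\sin(\pi(y_j-y_l)/c)|$. A minimal spanning tree consists of all gaps between neighboring points except the longest. By (11), the coefficients of the formal series
$$\mathcal V(b;F)=\sum_{n\ge1}\frac{(b/c)^n}{n!}\int_{\mathbb T^n}I_F(1/d)\,dy$$
are absolutely convergent integrals.

**Proposition 2.** *For every observable, $\mathcal V(b;F)=\langle F\rangle_b^{\rm gas}$ as power series in $b$.*

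The proof occupies the next two subsections.

### A. Mobile sites

Following [7, 8], give a pair of $n\times n$ matrices the weight
$$\exp\Big(-\frac1{4\pi}\|[U,H]\|_{HS}^2-\frac\beta{4\Omega^2}\mathrm{Tr}H^2\Big).$$
Let $X$ be Haar distributed in $U(n)$. We take $U=X$ for $\beta=2$ and $U=X^TX$ for $\beta=1$.

First diagonalize $U$, by an orthogonal matrix if $\beta=1$. Its eigenvalues $e^{2\pi iy_j/c}$ have density proportional to $\prod d_{jl}^\beta$. Given $y$, the matrix $H$ is Gaussian with diagonal variance $2\Omega^2/\beta$ and $\sigma=1/D$, where
$$D_{jl}=(d_{jl}^2+\Omega^{-2})^{1/2}\qquad(j\ne l)$$
is a metric. Normalizing this Gaussian leaves Gaudin's pair weight [13] $w(\Omega d_{jl})$, with $w(v)=(v^2/(1+v^2))^{\beta/2}$.

Next diagonalize $H$ instead, and put $M=X\,\mathrm{diag}(\lambda)X^\dagger$. For Hermitian $S$ with eigenvalues $s_l$, the Harish-Chandra–Itzykson–Zuber formula [14] reads
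$$\int e^{-\|M-S\|_{HS}^2/2\theta}dX=\mathrm{const}\,\frac{\det\big(e^{-(\lambda_j-s_l)^2/2\theta}\big)}{\Delta(\lambda)\Delta(s)},$$
where $\Delta$ is the Vandermonde determinant. For ordered arguments, the numerator is proportional to the transition density of Brownian particles killed on collision [15].

For $\beta=2$, take $S=\mathrm{diag}(\lambda)$. The $U$-integral times the Jacobian $\Delta(\lambda)^2$ is then proportional to $Q_n$.

For $\beta=1$, the commutator has norm $\|M-\bar M\|_{HS}=2\|\mathrm{Im}M\|_{HS}$, with the imaginary part taken entrywise. Its weight is therefore proportional to the integral of $e^{-\|M-S\|_{HS}^2/2\theta}$ over real symmetric $S$. The Jacobian $|\Delta(s)|$ cancels $\Delta(s)$, and integration over ordered $s$ frees the endpoints. So the $U$-integral times $|\Delta(\lambda)|$ is again proportional to $Q_n$. This integral is familiar from the orthogonal–unitary crossover [16].

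Equating the two descriptions gives
$$(c\Omega)^n\int_{\mathbb T^n}\prod_{j<l}w(\Omega d_{jl})\,\langle F\rangle_y\,dy=c^n\int_{\mathbb R^n}F(\lambda)Q_n(\lambda)\prod_je^{-\beta\lambda_j^2/4\Omega^2}d\lambda . \tag{17}$$
To fix the constant $c^n$, note that it depends on neither $F$ nor $\Omega$. Then take $F=1$ and $\Omega\to\infty$.

Multiply (17) by $z^n/n!$, sum over $n$, and divide by the same sum for $F=1$. As $\Omega\to\infty$, dominated convergence in each Mayer integral shows that the right side tends coefficientwise to $\langle F\rangle^{\rm gas}_{b(cz)}$.

By (6), the left side equals
$$\sum_{n\ge1}\frac1{n!}\int_{\mathbb T^n}g_n(y)\,I_F^\Omega(1/D)\,dy, \tag{18}$$
where $(c\Omega)^ng_n$ is the correlation function of the sites. Its Mayer expansion is
$$g_n=z^n\sum_{s\ge0}\frac{(c\Omega z)^s}{s!}\int\sum_G\prod_{(jl)\in G}\big(w(\Omega d_{jl})-1\big)\,dy_{n+1}\cdots dy_{n+s}.$$
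Here $G$ runs over graphs in which every additional vertex is connected to one of the first $n$.

### B. Removing the cutoff

Since $|w(v)-1|\le(1+v^2)^{-1}$, integration along a spanning forest bounds each coefficient of $g_n$ uniformly in $\Omega$ and $y$.

Call a gap $r$ of the minimal spanning tree *short* if $r\le\Omega^{-1/2}$. Its factor in (11) is bounded by a constant times
$$\Omega(1+\Omega r)^{-1-\delta}\quad\text{if it is short},\qquad r^{\delta-1}\quad\text{otherwise}. \tag{19}$$
Split the integral (18) according to the partition of the sites into blocks linked by short gaps. Use $v=\Omega r$ as the variable for each short gap. Then (19) is an integrable majorant independent of $\Omega$.

In these variables, $g_n$ converges coefficientwise to a product of functions $g^\infty_{C}(v)$ over the blocks. Indeed, a graph joining two blocks has a bond outside the rooted spanning forest whose length in units of $1/\Omega$ diverges. All other graphs factorize.

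Lemma 4 gives the limit of the remaining factor. Summing over partitions, we find that (18) converges coefficientwise to $\mathcal V(b_*(z);F)$, where
$$b_*(z)=c\sum_{m\ge1}\frac1{m!}\int_{\mathbb R^{m-1}}g_C^\infty\,\varrho_C(0)\,dv=cz+O(z^2),\qquad C=\{1,\dots,m\}.$$
The integration is over the relative positions in a block.

Hence $\mathcal V(b_*(z);F)=\langle F\rangle^{\rm gas}_{b(cz)}$. For $F=\mathrm{Tr}f$, (10) reduces this to $b_*(z)\int f=b(cz)\int f$. The two series therefore coincide. They are invertible under composition, which proves Proposition 2. ∎

### C. Proofs of the theorems

*Theorem 3.* Put $y_j=cj/N$ and $\Omega=N/cb$. The matrix $\tilde NH/b$ has diagonal variance $2\Omega^2/\beta$ and $\sigma=1/d$. Moreover $d_{jl}\ge1/\Omega$, because $b\le1/2$.

By (6), the series in the theorem is (18) with $D=d$, with $g_n=(bz/c)^n$, and with each integral replaced by a sum over distinct lattice points of spacing $c/N$.

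Repeat the argument of subsection B. The rescaled short gaps now run over the fixed lattice $b^{-1}\mathbb N$, and the other gaps give Riemann sums. The majorants (19) are decreasing, so they control these sums too. The limit is $\mathcal V(\hat b(z);F)$, with
$$\hat b(z)=b\sum_{C\subset\mathbb Z,\ \min C=0}z^{|C|}c^{1-|C|}\varrho_C(0).$$
Here $C$ is finite and $\varrho_C$ uses the distances $|j-l|/b$. Now apply Proposition 2. ∎

*Theorem 2.* Put $n=m+1$ and $x=q\tilde N$. By (14) and (16),
$$\sqrt{m+1}\,\tilde K_m=N^{-n}\sum_{|A|=n}u(1/d;q)\ \longrightarrow\ \frac{c^{-n}}{n!}\int_{\mathbb T^n}u(1/d;q)\,dy . \tag{20}$$
The Riemann sums converge by Lemma 5, and the limit is continuous in $q>0$.

Since $\int\hat\varphi=0$, we have $\langle F_\varphi\rangle_b^{\rm gas}=b\int\varphi(q)S_b(q)dq$. By Proposition 2, the limit in (20) is the coefficient of $b^m$ in $S_b(q)$. ∎

*Theorem 1.* For points on a line, write $u(r_1,\dots,r_m)$ for $u(\sigma;1)$ as a function of the consecutive gaps. By (15), it is bounded by a constant times
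$$\prod_i\min\big(r_i^{\delta/8-1},r_i^{-5/4}\big),$$
and each factor is decreasing and integrable. Hence (16) gives
$$\lim_{N\to\infty}\sqrt{m+1}\,\tilde K_m(x)=\Big(\frac hc\Big)^m\sum_{r\in(h\mathbb N)^m}u(r)\ \xrightarrow[x\to\infty]{}\ \chi_m=c^{-m}\int_{(0,\infty)^m}u(r)\,dr .$$

By (14), the limit in (20) equals $c^{-m}(n!L)^{-1}$ times the integral of $u(\,\cdot\,;1)$ over $n$ points on a circle of length $L=c/q$. Use the $m$ gaps other than the longest as coordinates. The same majorant shows that this expression tends to $\chi_m$ as $q\to0$.

So $\chi_m$ is the coefficient of $b^m$ in $S_b(0)$. The theorem now follows from (3) and from the calculation of $b(\zeta)$ in Appendix B. ∎

## VI. Examples

If $b(\zeta)=\zeta+a_2\zeta^2+a_3\zeta^3+\dots$, inverting the series gives
$$\chi_1=a_2,\qquad\chi_2=2(a_3-a_2^2),\qquad\chi_3=3a_4-8a_2a_3+5a_2^3 .$$

### A. The unitary ensemble

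The virial series sums to
$$\frac{\mathrm{Li}_{-1/2}(-2\pi\zeta)}{\mathrm{Li}_{1/2}(-2\pi\zeta)},\qquad\text{where}\quad 2\pi b=-\mathrm{Li}_{1/2}(-2\pi\zeta). \tag{21}$$
Its first coefficients are
$$\chi_1=-\sqrt2\,\pi,\qquad\chi_2=\Big(\frac8{\sqrt3}-4\Big)\pi^2,\qquad\chi_3=\Big(\frac{32\sqrt6}3-12-10\sqrt2\Big)\pi^3 .$$
The first two agree with [4] and with the corrected version of [5].

The MNS compressibility is the same ratio of polylogarithms, taken at $2\pi\zeta=e^{2\pi b}-1$. The discrepancy found in [5] thus comes entirely from the different density of the gas.

### B. The orthogonal ensemble

Here the series sums to $\zeta b'/b$, with
$$b(\zeta)=\frac1\pi\int_0^\infty\frac{4\zeta^2\,d\kappa}{4\zeta^2+\kappa^2e^{\pi\kappa^2/2}}\qquad(\zeta>0\text{ small}). \tag{22}$$
Its first coefficients are
$$\chi_1=-2\sqrt2,\qquad\chi_2=6\pi-16,\qquad\chi_3=(48\sqrt2-32)\pi-80\sqrt2 .$$
The first agrees with [4].

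## VII. Conclusions

For the critical Gaussian ensemble of pure orthogonal or pure unitary symmetry, every virial coefficient is finite and is determined by (4). This answers the question raised in [4]. The reason is that distant sites couple to a tight cluster almost invariantly, so the cluster acts on them only through its density of states. This invariance is absent in the orthogonal–unitary crossover, where [4] reports a surviving logarithm, and our theorems do not cover that case.

We have not shown that the sum of the series equals the infinite-size statistics at fixed $b$. Theorem 3 suggests that it does once $b$ is replaced by the true level density in the same units. As a heuristic check, (21) behaves as $1/(2\pi^3\hat b^2)$ at large density $\hat b$. For the wide-band profile $\frac12(1+r^2/b^2)^{-1}$, the semicircle law gives $\hat b^2=2b/\pi^2$. The result is $1/(4\pi b)$, which is the sigma-model value quoted in [5].

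## Appendix A: The limit in Eq. (2)

Let $n\ge2$. Let the diagonal entries have density $p(\varepsilon/\Omega)/\Omega$, with $\sigma$ fixed. We show that, as distributions in $t>0$,
$$\Omega^{n-1}\mathcal C_{\{1,\dots,n\}}\big[|\mathrm{Tr}\,e^{itH}|^2\big]\to u(\sigma;t)\int p^n\qquad(\Omega\to\infty). \tag{A1}$$

We have $\int\varphi(t)|\mathrm{Tr}\,e^{itH}|^2dt=\int F_\varphi(H-E)dE$. Putting $E=\Omega s$, the left side of (A1) tested against $\varphi$ becomes
$$\int\big\langle\ell_{\Omega,s}^{\otimes n}[F_\varphi(\mathrm{diag}\,\varepsilon+V)]\big\rangle ds,\qquad\ell_{\Omega,s}(\psi)=\int(\psi(\varepsilon)-\psi(\infty))\,p(s+\varepsilon/\Omega)\,d\varepsilon .$$
Write $\psi-\psi(\infty)=\ell'(\psi)\,\varepsilon/(1+\varepsilon^2)+O((1+\varepsilon^2)^{-1})$. This shows that $\|\ell_{\Omega,s}\|\lesssim(1+|s|)^{-1}$ and
$$\ell_{\Omega,s}\to p(s)\,\ell_\infty+\Big(\mathrm{p.v.}\!\int p(s+v)\frac{dv}v\Big)\ell' .$$
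Dominated convergence applies because $n\ge2$.

All terms containing $\ell'$ vanish. To see this, let $H'$ be the matrix with site $j$ deleted, and $v$ the column coupling $j$ to it. Applying $\ell'$ in $\varepsilon_j$ gives minus the derivative of $F_\varphi(H')$ in the direction $vv^\dagger$. The mean of $vv^\dagger$ is diagonal, and both $\ell_\infty$ and $\ell'$ annihilate derivatives in the remaining diagonal entries. This proves (A1).

Apply (A1) to $H/b$, with $\Omega=1/b$ and $t=x$. Using $\int p^{m+1}=p(0)^m/\sqrt{m+1}$, the identity $p(0)/x=h/c$ and (14), we obtain (16).

## Appendix B: Density of the gas

For $\beta=2$, $Q_n=\det(e^{-(\lambda_j-\lambda_l)^2/4\pi})$. Its connected part is a sum over $(n-1)!$ cycles, each of sign $(-1)^{n-1}$. By Fourier transformation, the coefficient of $\zeta^n$ in $b(\zeta)$ is
$$(-1)^{n-1}\int(2\pi e^{-\pi\kappa^2})^n\frac{d\kappa}{2\pi}=\frac{(-2\pi)^{n-1}}{\sqrt n}.$$

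For $\beta=1$, put the gas on a circle of length $L$, with partition function $\Xi_L(\zeta)$. By the convergence recalled in Section II, $L^{-1}\log\Xi_L$ tends to the pressure $P(\zeta)=\zeta+O(\zeta^2)$ for small $|\zeta|$, and $b=\zeta P'$.

For even $n$, the reflection principle identifies the killed heat semigroup with the free one acting on antisymmetric functions that are antiperiodic in each variable. The constant function corresponds to
$$\prod_{j<l}\mathrm{sgn}(\lambda_l-\lambda_j)=\mathrm{Pf}\big[\mathrm{sgn}(\lambda_l-\lambda_j)\big]\qquad\text{on }(0,L)^n.$$
Let $c_\kappa,s_\kappa$ be the normalized cosines and sines with $\kappa=\pi/L,3\pi/L,\dots$. The Fourier series of a square wave gives
$$\mathrm{sgn}(\lambda'-\lambda)=\sum_\kappa\frac2\kappa\big(c_\kappa(\lambda)s_\kappa(\lambda')-s_\kappa(\lambda)c_\kappa(\lambda')\big).$$
So the Pfaffian is a sum of Slater determinants built from pairs $(c_\kappa,s_\kappa)$, and these are orthonormal on the ordered sector. Each pair contributes an amplitude $2/\kappa$ and a decay factor $e^{-\theta\kappa^2}$. Therefore
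$$\frac{\Xi_L(\zeta)+\Xi_L(-\zeta)}2=\prod_\kappa\Big(1+\frac{4\zeta^2e^{-\theta\kappa^2}}{\kappa^2}\Big).$$
For small $\zeta>0$ we have $P(\zeta)>P(-\zeta)$, and hence
$$P(\zeta)=\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{4\zeta^2e^{-\theta\kappa^2}}{\kappa^2}\Big)d\kappa .$$
Differentiating, with $\theta=\pi/2$, gives (22).

Finally, insert $v/(1+v)=(2i)^{-1}\int_{\mathrm{Re}\,s=1/4}v^s\,ds/\sin\pi s$ into (22) and integrate over $\kappa$. The reflection formula for $\Gamma$ gives
$$b(\zeta)=\frac1{2i}\int_{\mathrm{Re}\,s=1/4}\frac{(2\zeta)^{2s}(\theta s)^{s-1/2}}{\Gamma(s+\frac12)\sin2\pi s}\,ds .$$
For small $\zeta$, Stirling's formula allows the contour to be closed to the right. The poles at $s=n/2$ give (4).
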